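# A PIECEWISE-QUADRATIC BUNDLE METHOD AND THE ORACLE COMPLEXITY OF FINITE MAXIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astorino, Frangioni, Gaudioso, and Gorgone proved, without a rate, that a bundle method whose quadratic pieces may overestimate the objective converges on \*-compact convex functions. We give a method of this kind whose best values converge to the infimum of every finite convex function. We also bound its cost for a maximum of $k$ convex functions with $H$-Lipschitz Hessians and a minimizer within distance $R$ of the starting point, with $H$ and $R$ known. A call of unit cost returns the $k$ values and the gradient of one chosen component, and the Hessian of one chosen component costs $m$. With $Q=HR^3/\varepsilon\ge1$, accuracy $\varepsilon$ costs at most
$$km+k^{3/4}Q^{1/4}+\max\{m,\sqrt k\}^{1/7}k^{4/7}Q^{2/7},$$
up to logarithmic factors. For $m\ge\sqrt k$, small $\varepsilon$, and large dimension, this is optimal among deterministic methods up to the same factors.

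**Key words.** nondifferentiable optimization, bundle methods, quadratic model, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Consider the problem
$$f^*=\inf\{f(x):x\in\mathbb R^n\},\qquad f=\max\{f_1,\dots,f_k\},$$
where each $f_j:\mathbb R^n\to\mathbb R$ is convex. A *first-order call* at $x$ returns $f_1(x),\dots,f_k(x)$, and then a subgradient at $x$ of one component chosen by the algorithm. For $k=1$ this is the usual oracle for an arbitrary nondifferentiable convex function. For $k>1$ it takes the work normally spent on a value and a subgradient of an explicit maximum, but it gives more access than an oracle that reveals only an anonymous active component. When the components are smooth we also allow *Hessian calls*, which return $\nabla^2f_j(x)$ for one chosen $j$. A first-order call costs $1$, a Hessian call costs an integer $m\ge1$, and other computations are not counted.

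Classical bundle methods approximate $f$ from below by a maximum of affine functions. Astorino, Frangioni, Gaudioso, and Gorgone [2] added a scalar quadratic term to each of these, and observed that the resulting model has to stay below $f$ only at the stability center. Their main result [2, Theorems 3.7 and 3.9] is that the function values converge to $f^*$ if $f$ is \*-compact and the stabilization parameters are bounded. No rate is given. Their experiments were most favorable on maxima of quadratics, and they proposed richer second-order information as the next step.

Several results have followed. The complexity of the classical proximal bundle method is by now well understood [4]. For functions with $k$ unknown smooth pieces and quadratic growth, first-order bundle methods converge linearly [22], with a bound proportional to $k$ times the square root of the condition number [13, 14]. Bundle methods using Hessians go back to [15]. Those of [8, 11] converge superlinearly near a minimizer of a finite maximum, but come without a global complexity bound. All these works use the anonymous oracle. With access to the components, Doikov and Nesterov [6] obtained a cubic rate by differentiating all of them at each step, which in our units costs about $kmQ^{1/3}$, where $Q=HR^3/\varepsilon$. For a single smooth function Hessians can be reused [5], and Zhang, Chen, Liu, and Zhang [21] obtained the near-optimal cost $\tilde O(m+m^{1/7}Q^{2/7})$.

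We construct a new bundle method with overestimating quadratic pieces and strengthen the conclusion of [2] in two ways. First, the best values converge to $f^*$ for every finite convex function and any positive semidefinite curvature estimates, with no compactness assumption (Theorem 3.6). The analogous fact for cutting-plane models is classical [3]. Second, and this is the main result, suppose that the components have $H$-Lipschitz Hessians and that a minimizer lies within distance $R$ of the starting point. Given $H$ and $R$, accuracy $\varepsilon\le HR^3$ then costs
$$\tilde O\big(km+k^{3/4}Q^{1/4}+\max\{m,\sqrt k\}^{1/7}k^{4/7}Q^{2/7}\big)\tag{1.1}$$
(Theorem 3.7). The bound does not depend on $n$, and the sizes of the gradients and Hessians enter only through logarithms. No growth or nondegeneracy condition is needed.

Conversely, for small $\varepsilon$ and large $n$, every deterministic method must spend $\Omega(m^{1/7}k^{4/7}Q^{2/7})$ (Theorem 4.1). Thus for $m\ge\sqrt k$ all three exponents are optimal. For $m=1$ the leading term of (1.1) is $k^{9/14}Q^{2/7}$, within $k^{1/14}$ of the lower bound.

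The method uses several known ideas. Its outer loop is the accelerated proximal point method [9, 18], with the predetermined step sizes of [10]. The division into phases that use one Hessian each appears for $k=1$ in [21], and we claim no novelty for the bounds in that case. The inner loop is a greedy relative of the incremental methods [16, 19], accelerated as in [12]. The new difficulty is to make Hessians computed at one point useful for $k$ components whose multipliers are unknown. We show that a logarithmic smoothing of the maximum produces stability centers at which these Hessians are reliable on average.

Section 2 describes the model and two estimates on curvature. Section 3 states and analyzes the algorithm. Section 4 proves the lower bound, and section 5 lists what remains open.

## 2. The piecewise-quadratic model.

Write $\|h\|_M^2=\langle Mh,h\rangle$, and let $H>0$ be a parameter. Given $y\in\mathbb R^n$ and $\rho,r>0$, put
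$$\pi(x)=\tfrac\rho2\|x-y\|^2,\qquad F_j=f_j+\pi,\qquad F=f+\pi,\qquad X=\{x:\|x-y\|\le r\}.$$
As in [2], we thus use both a proximal term and a trust region. Let $\bar x$ be the minimizer of $F$ on $X$. The model is built at a *stability center* $c\in X$, with a number $\delta>0$ such that
$$F(c)-F(\bar x)\le\delta.\tag{2.1}$$
Set $V=F(c)-\delta$, $e_j=F(c)-F_j(c)$, and $s_j=\delta+e_j$.

Fix an integer $L\ge1$. For $i=0,\dots,L$ and a convex function $\varphi$, let
$$\tau_i=\frac{1+i/L}4,\qquad z_i(x)=c+\tau_i(x-c),\qquad \varphi^{[i]}(x)=\varphi(c)+\frac{\varphi(z_i(x))-\varphi(c)}{\tau_i}.$$
Then $\varphi^{[i]}$ is convex, $\varphi^{[i]}\le\varphi$, and $\partial\varphi^{[i]}(x)=\partial\varphi(z_i(x))$. For $p=(i,j)$ define
$$G_p=\frac{F_j^{[i]}-V}{2^is_j},\qquad q_p=\frac{\ell_p+\pi^{[i]}-V}{2^is_j},\tag{2.2}$$
where $\ell_p$ is an affine minorant of $f_j^{[i]}$ on $\mathbb R^n$. The $\ell_p$ form the *bundle*, and each $q_p$ is a convex quadratic below $G_p$. We add one more index for which $G_p=q_p\equiv0$. The vectors $G(x)$ and $q(x)$ then have $K=k(L+1)+1$ entries, and their largest entries are nonnegative. Note that
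$$|G_p(c)|\le1,\qquad G_p(\bar x)\le\kappa:=(F(\bar x)-V)/\delta\in[0,1].\tag{2.3}$$

Second-order information enters through positive semidefinite matrices $B_1,\dots,B_k$. Put
$$\sigma=(\delta/H)^{1/3},\qquad \nu=(4Hr/\rho)^{1/3},\qquad \chi=\max\{1,\sqrt{k/\nu}\}.$$
Let $P_j$ be obtained from $B_j$ by setting to zero all eigenvalues not exceeding $\chi H\sigma$, and let
$$M=\frac{\chi}{\sigma^2}I+\sum_{j=1}^k\frac{P_j}{s_j}.\tag{2.4}$$
Since $s_j\ge\delta=H\sigma^3$, we have $B_j/s_j\preceq M$ and $I/\sigma^2\preceq M$.

The pieces are combined by the smoothed maximum
$$\Psi(u)=\max\Big\{\langle\theta,u\rangle+\frac1{8K}\sum_p\log(K\theta_p):\ \theta>0,\ \sum_p\theta_p=1\Big\},\qquad u\in\mathbb R^K.$$
For a number $E>0$ specified below, we will minimize over $X$ the function $\Phi$ by means of its model $\breve\Phi$:
$$\Phi(x)=\Psi(G(x))+\frac{\|x-c\|_M^2}{2E},\qquad \breve\Phi(x)=\Psi(q(x))+\frac{\|x-c\|_M^2}{2E}.$$
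Thus $\breve\Phi$ is the smoothed maximum of the quadratics $q_p+\|\cdot-c\|_M^2/(2E)$, which have individual scalar curvatures and a common matrix part. They may exceed the $G_p$, but they never do so at $c$. This is the minimal interpolation requirement identified in [2].

LEMMA 2.1. *The function $\Psi$ is convex, nondecreasing, and differentiable. It satisfies $\Psi(u+t\mathbf 1)=\Psi(u)+t$ and $\Psi(u)\le\max_pu_p$. Its gradient $\theta=\nabla\Psi(u)$ is the maximizer in its definition, and*
$$\theta_p=\frac1{8K(v-u_p)},\qquad\text{where } v=\langle\theta,u\rangle+\tfrac18>\max_pu_p,\tag{2.5}$$
$$\Psi(u+Z)\le\Psi(u)+\langle\theta,Z\rangle+4K\|Z\|_\infty^2.\tag{2.6}$$
*If $\beta\ge2$, $\lambda=2+\log\beta$, $u\ge-\beta\mathbf 1$, and $\max_pu_p\ge0$, then*
$$\Psi(u)\ge\tfrac12\max_pu_p+1-\lambda.\tag{2.7}$$

*Proof.* The first assertions follow from the definition and from $\sum_p\log(K\theta_p)\le0$. The optimality conditions read $u_p+1/(8K\theta_p)=v$ for some $v$. Multiplying by $\theta_p$ and summing gives (2.5). On the simplex $\sum_ph_p^2/\theta_p^2\ge\|h\|_1^2$, so $\Psi$ is the conjugate of a function that is $1/(8K)$-strongly convex for $\|\cdot\|_1$. This gives (2.6). For (2.7), let $t=1/(2\beta)$, place mass $1-t$ on a largest entry, and spread mass $t$ uniformly. Then $\Psi(u)\ge\frac12\max_pu_p-\frac12-\frac18\log(2\beta)$. □

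The complexity analysis uses the following hypothesis.

*Assumption* 2.2. Each $f_j$ is twice differentiable on $\mathbb R^n$, its Hessian is $H$-Lipschitz in the operator norm, and $B_j=\nabla^2f_j(c)$.

There are two rules for $E$. The *general rule* (2.8) may be used with any convex $f_j$ and any $B_j\succeq0$. The *smooth rule* (2.9) is used only under Assumption 2.2:
$$E=4\Big(\chi\nu^2+\frac2\rho\sum_j\|P_j\|\Big),\tag{2.8}$$
$$E=4\big(\chi\nu^2+220K\max\{1,6\nu/\chi\}\big).\tag{2.9}$$

Given $g_j\in\partial f_j(c)$, we set from now on
$$\beta=2+\frac4\delta\max_j\big\{r\|g_j+\rho(c-y)\|+2r^2(\|B_j\|+\rho)+4Hr^3\big\},\qquad\lambda=2+\log\beta.$$
The subgradient inequality at $c$ and (2.3) give $G_p\ge-\beta/2$ on $X$. Under Assumption 2.2, Taylor's formula at $c$ also gives
$$|\langle\nabla G_p(x),h\rangle|\le\beta/2,\qquad\langle\nabla^2G_p(x)h,h\rangle\le\beta\qquad(x\in X,\ \|h\|\le2r).\tag{2.10}$$

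In the next two lemmas $\varphi:\mathbb R^n\to\mathbb R$ is convex with an $H$-Lipschitz Hessian. The first bounds the curvature at a contracted point by the curvature at $c$, regardless of the distance between them.

LEMMA 2.3. *Let $z=bc+(1-b)z'$ with $0<b\le1$, and let $J=b\varphi(c)+(1-b)\varphi(z')-\varphi(z)$. Then*
$$\nabla^2\varphi(z)\preceq b^{-1}\nabla^2\varphi(c)+3b^{-4/3}(H^2J)^{1/3}I.$$

*Proof.* Let $\|h\|=1$ and $t>0$. By convexity, $\varphi(z\pm bth)\le b\varphi(c\pm th)+(1-b)\varphi(z')$. Average over the two signs and expand at $z$ and at $c$. The remainders sum to at most $bHt^3/3$, so
$$\langle\nabla^2\varphi(z)h,h\rangle\le\frac1b\langle\nabla^2\varphi(c)h,h\rangle+\frac{2J}{b^2t^2}+\frac{2Ht}{3b}.$$
Take $t=(J/(bH))^{1/3}$, or let $t\to0$ if $J=0$. □

The second shows that the large eigenvalues at $c$ contribute to the linearization error even far from $c$.

LEMMA 2.4. *Let $P$ be obtained from $B=\nabla^2\varphi(c)$ by setting to zero the eigenvalues not exceeding $a>0$. Then for all $h$,*
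$$\|h\|_P^2\le4\max\{1,6H\|h\|/a\}\,\big(\varphi(c+h)-\varphi(c)-\langle\nabla\varphi(c),h\rangle\big).$$

*Proof.* We may assume $c=0$, $\varphi(0)=0$, and $\nabla\varphi(0)=0$. Write $h=h_0+h_1$, with $h_0$ in the kernel and $h_1$ in the range of $P$. The function $N(z)=\varphi(z+h_0)-\varphi(z)-\langle\nabla\varphi(z),h_0\rangle$ is nonnegative. Its gradient
$$\nabla N(z)=\int_0^1\big(\nabla^2\varphi(z+th_0)-\nabla^2\varphi(z)\big)h_0\,dt$$
is $2H\|h_0\|$-Lipschitz. Since $\nabla N(0)=\nabla\varphi(h_0)-Bh_0$ and $\langle Bh_0,h_1\rangle=0$,
$$0\le N(h_1)\le\varphi(h_0)+\langle\nabla\varphi(h_0),h_1\rangle+H\|h_0\|\|h_1\|^2.$$
On the segment from $h_0$ to $h$ we have $\nabla^2\varphi\succeq B-H\|h\|I$. Therefore
$$\varphi(h)\ge\varphi(h_0)+\langle\nabla\varphi(h_0),h_1\rangle+\tfrac12\|h\|_P^2-\tfrac12H\|h\|\|h_1\|^2\ge\tfrac12\|h\|_P^2-\tfrac32H\|h\|\|h_1\|^2.$$
As $a\|h_1\|^2\le\|h\|_P^2$, this gives $\varphi(h)\ge\|h\|_P^2/4$ when $6H\|h\|\le a$. Otherwise apply this bound to $th$ with $t=a/(6H\|h\|)$, and use $\varphi(h)\ge\varphi(th)/t$. □

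## 3. The algorithm.

The following inexact accelerated proximal point scheme [9, 18] is used at two levels. Its data are a closed convex function $\varphi$, an inner product norm, a point $x_0=w_0\in\operatorname{dom}\varphi$, a number $D>0$, and weights $0\le A_0<A_1<\cdots$. For $t\ge1$ set
$$a_t=A_t-A_{t-1},\qquad\rho_t=\frac{A_t}{a_t^2},\qquad\eta_t=\frac{D^2}{32t^4A_t},\qquad y_t=\frac{A_{t-1}x_{t-1}+a_tw_{t-1}}{A_t},$$
$$x_t=\text{an $\eta_t$-minimizer of }\varphi+\frac{\rho_t}2\|\cdot-y_t\|^2,\qquad w_t=w_{t-1}+\frac{A_t}{a_t}(x_t-y_t).\tag{3.1}$$

LEMMA 3.1. *Suppose that $\varphi(u)\le\varphi(x_t)$ for $0\le t\le N$, and put*
$$U_t=2A_t(\varphi(x_t)-\varphi(u))+\|w_t-u\|^2+\sum_{s=1}^tA_s\rho_s\|x_s-y_s\|^2.$$
*Then $\sqrt{U_t}\le\sqrt{U_0}+D$ for $t\le N$.*

*Proof.* Let $x^\circ$ be the exact minimizer in (3.1), let $g=\rho_t(y_t-x^\circ)$, and let $\ell=\varphi(x^\circ)+\langle g,\cdot-x^\circ\rangle\le\varphi$. Then
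$$\varphi(x_t)+\frac{\rho_t}2\|x_t-y_t\|^2\le\ell(y_t)-\frac{\|g\|^2}{2\rho_t}+\eta_t,$$
$$A_t\ell(y_t)\le A_{t-1}\varphi(x_{t-1})+a_t\varphi(u)+a_t\langle g,w_{t-1}-u\rangle.$$
Let $U^\circ$ be $U_t$ with $w_t$ replaced by $w^\circ=w_{t-1}-a_tg$. Since $A_t/\rho_t=a_t^2$, the two inequalities give $U^\circ\le U_{t-1}+2A_t\eta_t$. By strong convexity,
$$\|w_t-w^\circ\|=a_t\rho_t\|x_t-x^\circ\|\le\sqrt{2A_t\eta_t}=D/(4t^2).$$
All terms of $U_t$ are nonnegative, so $\sqrt{U_t}\le\sqrt{U_{t-1}}+D/(2t^2)$. Now sum over $t$. □

The algorithm has three parameters:

- the curvature parameter $H>0$;
- the distance estimate $R>0$;
- a number $\bar\nu\ge1$, which determines how long the matrices $B_j$ are reused.

It applies (3.1) to $f$, with the Euclidean norm, $D=R$, and $A_t=\bar\nu^3t^{7/2}/(HR)$. The computation of $x_t$ from $(y,\rho,\eta)=(y_t,\rho_t,\eta_t)$ is a *main iteration*, and proceeds as follows.

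**Step 1.** Set $r=\rho\bar\nu^3/(4H)$.

**Step 2.** Set $\bar\eta=\min\{\eta,\rho r^2/16\}$, $L=\lceil\log_2(2+Hr^3/\bar\eta)\rceil$, and $c=y$. Obtain $g_j\in\partial f_j(y)$ for all $j$, and set $\delta=r\max_j\|g_j\|$.

**Step 3.** If $\delta>\bar\eta$, go to Step 4. Otherwise, return $c$ if $\|c-y\|\le r/2$; if not, double $r$ and go to Step 2.

**Step 4.** Obtain $g_j\in\partial f_j(c)$ and $B_j$ for all $j$. Form the model of section 2 with $\ell_{(i,j)}=f_j(c)+\langle g_j,\cdot-c\rangle$. Set $\hat x=c$, $\Delta=\lambda$, and $T=\lceil\sqrt{E/K}\rceil$.

**Step 5.** While $\Delta>2^{-15}/(K\beta^2)$, do the following. Starting from $\hat x$, perform $3T$ iterations of (3.1) on $\Phi$ restricted to $X$, with the norm $\|\cdot\|_M$, weights $K(t+T)^2$, and $D^2=4KT^2\Delta$. Then replace $\hat x$ by the last iterate and halve $\Delta$.

**Step 6.** Set $c:=z_0(\hat x)$ and $\delta:=7\delta/8$. Go to Step 3.

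One pass through Steps 4–6 is a *phase*, and the phases with a common value of $r$ form a *run*. Each iteration in Step 5 asks for an $\eta'$-minimizer over $X$ of a *subproblem* $\Phi+\frac{\rho'}2\|\cdot-y'\|_M^2$, where $\rho'\ge1/(4K)$. It is found by the following loop.

(a) Let $x$ solve the *master problem* $\min_X\{\breve\Phi+\frac{\rho'}2\|\cdot-y'\|_M^2\}$.

(b) Evaluate $G(x)$. If $\Phi(x)-\breve\Phi(x)\le\eta'$, return $x$.

(c) Put $\gamma=1+\max_pG_p(x)$, $\alpha_p=G_p(x)-q_p(x)$, and $\omega_p=2\gamma-q_p(x)$. Choose $p=(i,j)$ maximizing $\alpha_p/\omega_p$.

(d) Obtain a subgradient of $f_j$ at $z_i(x)$. Let $q^+$ be the quadratic in (2.2) built from the resulting linearization of $f_j^{[i]}$ at $x$, and write $q^+-q_p=\alpha_p+\langle\zeta,\cdot-x\rangle$. With $\theta=\nabla\Psi(q(x))$, set
$$b=\min\{\theta_p,\ \rho'\alpha_p/\|\zeta\|_{M^{-1}}^2\},\qquad q_p:=q_p+(b/\theta_p)(q^+-q_p),$$
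where $b=\theta_p$ if $\zeta=0$. Go to (a).

An execution of (c)–(d) is a *null step*. The new piece is aggregated at once, so the model always has $K$ pieces. One pass through the loop takes at most $L+2$ first-order calls and no Hessian call.

### 3.1. Convergence of the main iteration.

We first show that every phase ends. This requires no smoothness.

LEMMA 3.2. *A null step raises the optimal value of the master problem by at least $b\alpha_p/2$, and the loop* (a)–(d) *returns an $\eta'$-minimizer after finitely many passes. Every subproblem has optimal value at most $1+8\lambda$, and Step 5 ends with*
$$\Phi(\hat x)-\min_X\Phi\le2^{-15}/(K\beta^2).\tag{3.2}$$

*Proof.* Fix $\theta=\nabla\Psi(q(x))$ in the definition of $\Psi$. This turns the master objective into a minorant that is $\rho'$-strongly convex for $\|\cdot\|_M$ and has the same value and gradient at $x$. Hence $x$ also minimizes this minorant on $X$. The update adds $b(\alpha_p+\langle\zeta,\cdot-x\rangle)$ to the minorant. The optimal value therefore rises by at least $b\alpha_p-b^2\|\zeta\|_{M^{-1}}^2/(2\rho')\ge b\alpha_p/2$.

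From $q\le G$, $\gamma\ge1$, and (2.5), we have for all $p$
$$\omega_p\ge2+\alpha_p,\qquad\theta_p\ge1/(8K\omega_p).\tag{3.3}$$
Within a phase, $\omega_p$ and $\zeta$ are bounded, because the subgradients of the $f_j$ are bounded on $X$. At a null step $\max_p\alpha_p>\eta'$, so the chosen $\alpha_p$ and $b$ are bounded away from zero. The master value never exceeds the optimal value of the subproblem. Hence the loop is finite, and the test in (b) guarantees the required accuracy.

By (2.3) and (2.7), $\Phi(c)\le1$ and $\min_X\Phi\ge1-\lambda$. So $\Phi(\hat x)-\min_X\Phi\le\Delta$ holds initially. Suppose that it holds before a block of $3T$ iterations, and apply Lemma 3.1 with $u$ the minimizer of $\Phi$ on $X$. Since $\Phi$ is $1/E$-strongly convex for $\|\cdot\|_M$, we have $U_0\le2KT^2\Delta+2E\Delta\le D^2$. Thus $U_t\le4D^2$, and the iterates of the block satisfy
$$\Phi(x_t)+\frac{\rho_t}2\|x_t-y_t\|_M^2\le\min_X\Phi+\frac{8T^2\Delta}{(t+T)^2}.$$
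The right-hand side is at most $1+8\lambda$, and it equals $\min_X\Phi+\Delta/2$ at $t=3T$. Induction gives (3.2). □

Under Assumption 2.2, denote the linearization errors at $\bar x$ by
$$D_j(c)=f_j(\bar x)-f_j(c)-\langle\nabla f_j(c),\bar x-c\rangle.$$
A small gap (2.1) does not make these errors small, and Lemma 2.4 is of no use unless they are. Part (ii) of the next lemma supplies the missing bound.

LEMMA 3.3. *Suppose that* (2.1) *holds and $\|\bar x-c\|_M^2\le E/4$. Let $c'$, $\delta'$, $e_j'$, $s_j'$ be the quantities after Step 6.*

(i) *We have $c'\in X$ and $F(c')-F(\bar x)\le\delta'$.*

(ii) *Under Assumption* 2.2, $\sum_jD_j(c')/s_j'\le55K$.

*Proof.* Let $\theta$ and $v$ correspond to $G(\hat x)$ as in (2.5). Suppose that a vector $Z$ satisfies $\|Z\|_\infty\le4\beta$ and
$$G(\hat x+t(\bar x-\hat x))\le G(\hat x)+tZ+\tfrac12t^2\beta\mathbf 1\qquad(0\le t\le1).\tag{3.4}$$
The quadratic term of $\Phi$ is convex, nonnegative, and at most $1/8$ at $\bar x$. Hence (2.6) and (3.2) give
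$$-2^{-15}/(K\beta^2)\le t\langle\theta,Z\rangle+65K\beta^2t^2+t/8.$$
Taking $t=2^{-11}/(K\beta^2)$, we obtain
$$\langle\theta,Z\rangle\ge-\tfrac14.\tag{3.5}$$

(i) Since $\Psi(G(\hat x))\le2$, inequality (2.7) gives $\max_pG_p(\hat x)\le2\lambda+2\le4\beta$. By convexity and (2.3), the vector $Z=\kappa\mathbf 1-G(\hat x)$ is therefore admissible. Then (2.5) and (3.5) give $\max_pG_p(\hat x)<v\le\kappa+3/8$. Since $V+\kappa\delta=F(\bar x)$, we get for every $j$
$$F_j(c')=\tfrac34F_j(c)+\tfrac14\big(V+s_jG_{(0,j)}(\hat x)\big)\le\tfrac34\big(F(c)-e_j\big)+\tfrac14\big(F(\bar x)+\tfrac38\delta+\tfrac{11}8e_j\big)\le F(\bar x)+\tfrac78\delta.$$
Moreover $c'\in X$, since $c'$ lies between $c$ and $\hat x$.

(ii) By (2.10), $Z_p=\langle\nabla G_p(\hat x),\bar x-\hat x\rangle$ is admissible as well. Convexity gives $G_p(\hat x)+Z_p\le\kappa$ for all $p$. For $p=(0,j)$ we use $\hat x=c'+3(c'-c)$ to write
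$$V+s_j\big(G_p(\hat x)+Z_p\big)=F_j(c')+\langle\nabla F_j(c'),\bar x-c'\rangle+3\big[F_j(c')-F_j(c)-\langle\nabla F_j(c'),c'-c\rangle\big].$$
The bracket is nonpositive, and the first two terms sum to at most $F_j(\bar x)-D_j(c')$. So $G_p(\hat x)+Z_p\le\kappa-D_j(c')/s_j$ for these $p$. Averaging with the weights $\theta$, and using (3.5) and $v>0$, we get
$$\sum_j\theta_{(0,j)}\frac{D_j(c')}{s_j}\le\kappa+\frac38-v\le\frac{11}8.\tag{3.6}$$
It remains to bound the weights from below. Since $v\le11/8$ and $F(c)-F(c')\le\delta$,
$$s_j\big(v-G_{(0,j)}(\hat x)\big)\le\tfrac{11}8(\delta+e_j)+V+3F_j(c)-4F_j(c')\le\tfrac{11}8(\delta+e_j)+3\delta-3e_j+4e_j'\le5s_j'.$$
By (2.5), $\theta_{(0,j)}/s_j\ge1/(40Ks_j')$. Substitution in (3.6) proves (ii). □

THEOREM 3.4. *Use the general rule, or the smooth rule under Assumption* 2.2. *Then a main iteration terminates and returns an $\eta$-minimizer of $F$ on $\mathbb R^n$. If $d$ is the distance from $y$ to the minimizer of $F$ on $\mathbb R^n$, the final radius is at most the larger of the initial radius and $16d$.*

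*Proof.* We show by induction that the hypotheses of Lemma 3.3 hold at each phase of a run. For the smooth rule we also carry the bound $\sum_jD_j(c)/s_j\le55K$; note that $K$ is constant during a run.

At $c=y$, (2.1) follows from the subgradient inequality for an active component. Under Assumption 2.2 we also have $f_j(\bar x)\le F(\bar x)\le F(y)$, whence $D_j(y)\le e_j+\delta=s_j$.

Whenever (2.1) holds, strong convexity gives $\|\bar x-c\|^2\le2\delta/\rho$. Multiplying by $\|\bar x-c\|\le2r$ yields $\|\bar x-c\|\le\nu\sigma$. Thus the first term of (2.4) contributes at most $\chi\nu^2$ to $\|\bar x-c\|_M^2$. The second contributes at most $(2/\rho)\sum_j\|P_j\|$. Under Assumption 2.2, Lemma 2.4 with $a=\chi H\sigma$ bounds this second contribution also by
$$4\max\{1,6\nu/\chi\}\sum_jD_j(c)/s_j\le220K\max\{1,6\nu/\chi\}.$$
With either rule, $\|\bar x-c\|_M^2\le E/4$, and Lemma 3.3 continues the induction.

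A run therefore ends with $F(c)-F(\bar x)\le\bar\eta$, and so with $\|c-\bar x\|\le r/\sqrt8$. If $\|c-y\|\le r/2$, then $\bar x$ is interior to $X$ and minimizes $F$ on $\mathbb R^n$. If $r\ge8d$, then $\|c-y\|\le r/8+r/\sqrt8<r/2$, and the main iteration stops. □

### 3.2. Complexity with aggregation.

Under Assumption 2.2, the number of null steps per subproblem is nearly linear in $K$, although only one aggregated piece is kept for each index.

LEMMA 3.5. *Under Assumption* 2.2, *the loop* (a)–(d) *makes at most $1+\Theta\log(9\lambda\Theta/\eta')$ null steps, where $\Theta=26880KL^2\lambda$.*

*Proof.* Consider a null step at $x$, with chosen index $p=(i,j)$ and $\xi=\alpha_p/\omega_p$. We first claim that
$$\nabla^2f_j(z_i(x))/(2^is_j)\preceq CM,\qquad C=10L^2\omega_p.\tag{3.7}$$
If $i=L$, then $\nabla^2f_j(z_i(x))\preceq B_j+HrI$ and $2^L\ge2+(r/\sigma)^3\ge r/\sigma$. The left-hand side of (3.7) is then at most $2M$.

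If $i<L$, apply Lemma 2.3 to $f_j$ with $z=z_i(x)$ and $z'=z_{i+1}(x)$. The weight of $c$ is $1-\tau_i/\tau_{i+1}\ge1/(2L)$. Since $\pi$ is convex, the number $J$ for $f_j$ is at most the one for $F_j$, which equals
$$\tau_i\big(F_j^{[i+1]}(x)-F_j^{[i]}(x)\big)=\tau_i2^is_j\big(2G_{(i+1,j)}(x)-G_p(x)\big)\le2^is_j\omega_p.$$
As $2^is_j\ge H\sigma^3$, the left-hand side of (3.7) is at most $(2L+8L^{4/3}\omega_p^{1/3})M\preceq CM$. This proves the claim.

The function $G_p-q_p=(f_j^{[i]}-\ell_p)/(2^is_j)$ is nonnegative on $\mathbb R^n$, with value $\alpha_p$ and gradient $\zeta$ at $x$. Taylor's formula, (3.7), and $\|h\|/\sigma\le\|h\|_M$ give
$$0\le\alpha_p+\langle\zeta,h\rangle+\tfrac12C\|h\|_M^2+\tfrac16\|h\|_M^3\qquad\text{for all }h.$$
Minimizing over $\|h\|_M=\sqrt{\alpha_p/C}\le1$ yields $\|\zeta\|_{M^{-1}}^2\le4C\alpha_p$. With (3.3) and $\rho'\ge1/(4K)$, this gives $b\ge1/(160KL^2\omega_p)$. By Lemma 3.2, the master value rises by at least
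$$\xi/(320KL^2).\tag{3.8}$$

Next we bound $\xi$ from below. Each piece of $q$ is a convex combination of convex functions tangent to the corresponding entry of $G$ at points of $X$. By (2.10), $q\ge-\beta\mathbf 1$ on $X$. Let $W$ be the optimal value of the subproblem minus the master value, and let $Y=\Phi(x)-\breve\Phi(x)$. Then (2.7) and Lemma 3.2 give
$$0\le W\le\min\{Y,9\lambda\},\qquad\max_lq_l(x)\le18\lambda.$$
Suppose that $\xi\le1/4$. For every index $l$ we have $\alpha_l\le\xi(2\gamma-G_l(x)+\alpha_l)$, and hence $\alpha_l\le\frac43\xi(2\gamma-G_l(x))$. At a largest entry of $G(x)$ this gives $q_l(x)\ge(2\gamma-4)/3$, so $\gamma\le28\lambda$. Put $\theta'=\nabla\Psi(G(x))$. By (2.5), $\langle\theta',G(x)\rangle\ge-1/8$, and by convexity of $\Psi$,
$$Y\le\langle\theta',\alpha\rangle\le\tfrac43\xi\big(2\gamma+\tfrac18\big)\le84\lambda\xi.$$
Consequently $\xi\ge\min\{Y,9\lambda\}/(84\lambda)$, and this also holds trivially when $\xi>1/4$.

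By (3.8), a null step lowers $W$ by at least $\min\{Y,9\lambda\}/\Theta$. This is at least $\max\{W,\eta'\}/\Theta$, because $Y>\eta'$ and $\eta'\le\Delta\le\lambda$. Thus a null step multiplies $W$ by at most $1-1/\Theta$, and it can occur only while $W\ge\eta'/\Theta$. Since $W\le9\lambda$ initially, the bound follows. □

### 3.3. Global convergence.

In this subsection $x_t$, $y_t$, $w_t$ refer to the outer loop.

THEOREM 3.6. *Let $f_1,\dots,f_k$ be any finite convex functions. Run the algorithm with the general rule, any $H,R>0$ and $\bar\nu\ge1$, and any matrices $B_j\succeq0$ at each phase. Every main iteration terminates, and for all $u\in\mathbb R^n$ and $N\ge1$,*
$$\min_{0\le t\le N}f(x_t)\le f(u)+\frac{HR\,(\|x_0-u\|+R)^2}{2\bar\nu^3N^{7/2}}.$$
*In particular the best values converge to $f^*$, even if $f^*$ is not attained or equals $-\infty$.*

*Proof.* Termination is Theorem 3.4. The inequality is trivial if $f(x_t)<f(u)$ for some $t\le N$. Otherwise it follows from Lemma 3.1 with $U_0=\|x_0-u\|^2$. Let $N\to\infty$ and take the infimum over $u$. □

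For the main theorem, put
$$\Gamma=\max_j\Big\{\frac{\|\nabla f_j(x_0)\|}{HR^2}+\frac{\|\nabla^2f_j(x_0)\|}{HR}\Big\}.$$

THEOREM 3.7. *Let Assumption* 2.2 *hold, let $f$ have a minimizer $x^*$ with $\|x_0-x^*\|\le R$, and use the smooth rule.*

(i) *For every $N\ge1$ we have $f(x_N)-f^*\le2HR^3/(\bar\nu^3N^{7/2})$. The first $N$ main iterations make $\tilde O(kN)$ Hessian calls and*
$$\tilde O\big(N\,[\,k+(k\bar\nu)^{3/4}+\sqrt k\,\bar\nu\,]\big)$$
*first-order calls. Here $\tilde O$ hides an absolute constant times a fixed power of $\log(2+k+\bar\nu+N+\Gamma)$.*

(ii) *Let $Q=HR^3/\varepsilon\ge1$ and $\bar m=\max\{m,\sqrt k\}$. With $\bar\nu=\min\{\sqrt k\,\bar m,\,Q^{1/3}\}$, the algorithm finds an $\varepsilon$-minimizer at total cost*
$$\tilde O\big(km+k^{3/4}Q^{1/4}+\bar m^{1/7}k^{4/7}Q^{2/7}\big),$$
*where $\tilde O$ hides an absolute constant times a fixed power of $\log(2+k+Q+\Gamma)$.*

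*Proof.* (i) Lemma 3.1 with $u=x^*$ gives $U_t\le4R^2$, and with it the error bound.

Let $r_t$ be the initial radius of the $t$th main iteration, and let $d_t$ be the distance $d$ of Theorem 3.4. Since $t^{5/2}\le t^{7/2}-(t-1)^{7/2}\le\frac72t^{5/2}$,
$$A_t\rho_t\ge\tfrac4{49}t^2,\qquad\tfrac1{49}Rt^{-3/2}\le r_t\le\tfrac14R.$$
Strong convexity gives $d_t^2\le2\|x_t-y_t\|^2+4\eta_t/\rho_t$. Together with $U_N\le4R^2$, this yields $\sum_{t\le N}t^2d_t^2=O(R^2)$. By the Cauchy–Schwarz inequality,
$$\sum_{t\le N}\frac{d_t}{r_t}\le\frac{49}R\Big(\sum_{t\le N}t\Big)^{1/2}\Big(\sum_{t\le N}t^2d_t^2\Big)^{1/2}=O(N).\tag{3.9}$$

We now check the logarithmic factors. Since $x_t=(A_{t-1}x_{t-1}+a_tw_t)/A_t$ and $\|w_t-x^*\|\le2R$, all $x_t$ and $y_t$ lie within $2R$ of $x^*$. Hence $d_t\le\|y_t-x^*\|\le2R$ and $r\le32R$. Every stability center thus lies within $35R$ of $x_0$. There the gradients of the $f_j$ have norm $O((1+\Gamma)HR^2)$, and the Hessians have norm $O((1+\Gamma)HR)$. It follows from their definitions that $HR^3/\bar\eta$, $\delta/\bar\eta$, $\beta$, $\nu$, $E$, $T$, and $1/\eta'$ are bounded by a fixed polynomial in $k$, $\bar\nu$, $N$, $\Gamma$. So $L$, $\lambda$, the number of phases in a run, and the number of blocks in Step 5 are all $\tilde O(1)$, and $K=\tilde O(k)$.

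A phase makes $k$ Hessian calls. By Lemma 3.5 it makes $\tilde O(KT)=\tilde O(k+\sqrt{kE})$ first-order calls. By (2.9) and the choice of $\chi$,
$$kE=\tilde O\big(k\chi\nu^2+k^2+k^2\nu/\chi\big)=\tilde O\big(k^2+(k\nu)^{3/2}+k\nu^2\big).$$
A run therefore makes $\tilde O(k)$ Hessian calls and $\tilde O(S(\nu))$ first-order calls, where $S(\nu)=k+(k\nu)^{3/4}+\sqrt k\,\nu$. In the run with $r=2^lr_t$ we have $\nu=2^{l/3}\bar\nu$, so $S(\nu)\le2^lS(\bar\nu)$. By Theorem 3.4, the numbers $2^l$ sum to $O(1+d_t/r_t)$ over the $t$th main iteration. Now (3.9) proves (i).

(ii) Take $N=\lceil(2Q/\bar\nu^3)^{2/7}\rceil$. If $\bar\nu=\sqrt k\,\bar m$, then $\bar\nu\ge k$ and $km+S(\bar\nu)=O(k\bar m)$. The cost is then
$$\tilde O\big(k\bar m\,(Q/\bar\nu^3)^{2/7}\big)=\tilde O\big(\bar m^{1/7}k^{4/7}Q^{2/7}\big).$$
Otherwise $N=2$, and the cost is $\tilde O(km+k^{3/4}Q^{1/4}+\sqrt k\,Q^{1/3})$. In this case $Q\le k^{3/2}\bar m^3$, which is equivalent to $\sqrt k\,Q^{1/3}\le\bar m^{1/7}k^{4/7}Q^{2/7}$. □

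## 4. A lower bound.

The hard function is a maximum of $k$ orthogonal copies of a block version of the cubic chain of [1]. Orthogonal copies are a standard device for finite sums [20], and the case $k=1$ is the subject of [21].

THEOREM 4.1. *Let $N\ge km$ and $n\ge5N+1$. Consider a deterministic algorithm that starts at $0$ and spends at most $N$ on first-order and Hessian calls. There are convex $f_1,\dots,f_k$ with $H$-Lipschitz Hessians, with $\Gamma\le1$, and with a minimizer of $f$ of norm at most $R$, for which its output $x$ satisfies*
$$f(x)-f^*\ge\frac{HR^3k^2\sqrt m}{6144\,N^{7/2}}.$$
*Hence, if $Q>6144\,k^{3/2}m^3$, guaranteeing accuracy $\varepsilon$ in all dimensions costs at least $m^{1/7}k^{4/7}Q^{2/7}/13$.*

*Proof.* Let $T=2\lceil N/(km)\rceil\le4N/(km)$, and define $a>0$ by $km^2T^3a^2=R^2$. For $z\in\mathbb R^{mT}$ put $w_i=z_i-z_{i+1}$, with $z_{mT+1}=0$. Split $w$ into consecutive blocks $w^1,\dots,w^T$ of length $m$, and define
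$$h(z)=\frac H{16}\sum_{b=1}^T\Big(\frac{\|w^b\|^3}3-\frac{a^2}{\sqrt m}\langle\mathbf 1,w^b\rangle\Big).$$
The linear terms add up to a multiple of $z_1$. The Hessian of $\|\cdot\|^3/3$ is $2$-Lipschitz [17], and the map $z\mapsto w$ has norm at most $2$. So $h$ is convex with an $H$-Lipschitz Hessian.

Each block contributes at least $-Ha^3/24$, with equality at $w^b=a\mathbf 1/\sqrt m$. Hence $\min h=-Ha^3T/24$, and the minimizer has squared norm at most $m^2T^3a^2$. Moreover, if $z_i=0$ for all $i>s$, then $\nabla h(z)$ involves only the first $s+1$ coordinates, and $\nabla^2h(z)$ only the first $s+m$.

Let $f_j(x)=h(V_j^\top x)$, where the $kmT\le4N$ columns of $V_1,\dots,V_k$ are orthonormal. Then $f^*=\min h$, a minimizer of $f$ has norm at most $R$, and $\Gamma\le1$.

The columns are chosen while the algorithm runs. Each call is answered as if the columns not fixed before it were orthogonal to the query point. When the gradient of $f_j$ is requested, we fix the next column of $V_j$. When its Hessian is requested, we fix the next $m$ columns, or as many as remain. New columns are taken orthogonal to all earlier columns and to all query points so far, including the current one. By the support property above, the fixed columns determine the answer. At the end we fix the remaining columns in the same way, treating the output as a query point. Since $n\ge5N+1$, all these choices are possible, and all answers agree with the final functions.

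At most $N$ columns are fixed during the run. So for some $j$ at most $N/k\le mT/2$ columns of $V_j$ are. For this $j$ the last $T/2$ blocks vanish at the output $x$, and
$$f(x)-f^*\ge f_j(x)-\min h\ge\frac{Ha^3T}{48}=\frac{HR^3}{48\,k^{3/2}m^3T^{7/2}}\ge\frac{HR^3k^2\sqrt m}{6144\,N^{7/2}}.$$
If $Q>6144\,k^{3/2}m^3$, the case $N=km$ excludes all budgets up to $km$. For larger budgets, solve the inequality for $N$ and use $6144^{2/7}<13$. □

## 5. Concluding remarks.

Quadratic pieces that may overestimate the objective away from the stability center, as proposed in [2], are compatible with convergence on all finite convex functions. With Hessian information they also give sharp complexity bounds. For maxima of $k$ convex functions with Lipschitz Hessians, $m\ge\sqrt k$, $Q>6144\,k^{3/2}m^3$, and unrestricted dimension, Theorems 3.7 and 4.1 show that the deterministic cost is $m^{1/7}k^{4/7}Q^{2/7}$ up to logarithms.

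For $m<\sqrt k$ the leading terms of the two bounds differ by the factor $(\sqrt k/m)^{1/7}$, and we do not know which is correct. Our method reads the individual values and asks for derivatives of inactive components; we leave open whether (1.1) can be reached with the anonymous oracle of [8, 11]. Finally, we have not optimized the constants or the logarithmic factors, we assume that master problems are solved exactly, and we make no claim about practical performance.
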